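# Gradient-based Sampling on Ellipsoids: Sharp Subsampling Guarantees for Every Convex Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based sampling approximates a least-squares fit from a small weighted subsample. Guarantees for other losses usually require smoothness, curvature, boundedness or a data-dependent complexity measure. We assume only that the $n$ losses on $\mathbb R^d$ are convex and nonnegative. We show that every such problem becomes well conditioned when the parameter is replaced by an ellipsoid. The gradient norms of the lifted losses control the effect of reweighting the data, and they sum to $O(d/\varepsilon)$.

This has three consequences. First, every data set has a gradient-based sampling design of size $O(d^2/\varepsilon^2)$ with relative error $\varepsilon$. Second, $N$ uniform draws give an estimate whose expected loss is within a factor $1+\varepsilon$ of the optimum, once an expected fraction $O(d/(\varepsilon N))$ of the points is discarded. This bound contains no logarithm and no parameter of the data, and we prove a matching lower bound. Third, a one-pass adaptive Poisson sampler attains the same fraction up to logarithmic factors. It stores $\tilde O(d/\varepsilon^2)$ gradients and evaluates one loss per draw.

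## 1 Introduction

Subsampling replaces a large estimation problem by a small weighted one. For least-squares (LS), good sampling probabilities come from leverage scores [1]. Zhu [2] proposed to use the response as well, by keeping each point with probability proportional to the norm of its gradient at a pilot estimate. That paper ends by asking whether the idea applies to other optimization problems.

For smooth models with nonsingular Hessians there is now an asymptotic answer [3–6]. General convex losses present two obstacles. Without curvature, a small error in the sampled gradient can move the minimizer a long way. Without an upper bound on the losses, a point whose gradient vanishes at the pilot can have an enormous loss nearby. Both occur for the hinge loss.

In this paper we remove both obstacles by fitting an *ellipsoid* and reporting its center. Each point is charged its largest average loss over a diameter of the ellipsoid, and large volume is rewarded. We prove that this objective grows quadratically around its minimizer, in the metric of the minimizing ellipsoid, with an absolute constant. For LS the center is the usual solution, and the lifted gradients contain both the leverage scores and the whitened scores of [2].

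Our main theoretical result determines what $N$ uniformly drawn points can achieve for arbitrary nonnegative convex losses. Some points must be discarded from the guarantee, because one unseen point can have arbitrarily large loss. For small relative error $\varepsilon$, the necessary and sufficient fraction is of order
$$\min\Big\{\frac{d}{\varepsilon N},\ \sqrt{\frac dN}\Big\}.$$

Computationally, we show that most of the $N$ points need not be stored. For logistic or hinge regression, $O(nd)$ operations and a sequence of small convex programs give relative error $\varepsilon$ on all but $\tilde O(d/\varepsilon)$ points, in expectation, on every data set.

Section 2 states the problem and reviews earlier work. Section 3 gives the estimator and the algorithm, Section 4 the error bounds, and Section 5 examples. All proofs are in the Supplementary section.

*Notation.* Vectors have the Euclidean norm and matrices the Frobenius norm, both written $\|\cdot\|$. The norm of a tuple is the Euclidean norm of all its entries. The unit ball is $\mathbb B$, the variable $\xi$ is uniform on $[-1,1]$, and $C$ denotes an absolute constant.

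## 2 Problem Set-up

Let $K\subset\mathbb R^d$ be a compact convex set with nonempty interior, and let $l_1,\dots,l_n:\mathbb R^d\to[0,\infty)$ be convex. Put
$$F(\beta)=\sum_{i=1}^n l_i(\beta),\qquad F^*=\min_{\beta\in K}F(\beta)=F(\beta^*).$$
Fix a tolerance $\eta>0$, which covers the case $F^*=0$. The set $K$ may be as large, and $\eta$ as small, as desired. They affect our sample bounds only in Theorem 3, and there only through a logarithm.

A *read* returns the function $l_i$, but not its index, for an independent uniform $i\in\{1,\dots,n\}$. A random pair $(\tilde\beta,\mathcal O)$, with $\tilde\beta\in K$ and $\mathcal O\subset\{1,\dots,n\}$, is an **$(\varepsilon,k)$-fit** if
$$\mathbb E|\mathcal O|\le k,\qquad \mathbb E\sum_{i\notin\mathcal O}l_i(\tilde\beta)\le(1+\varepsilon)F^*+\eta. \tag{1}$$
The estimate must be computed from the reads. The discarded set $\mathcal O$ serves to evaluate it and may depend on all the data.

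**Related Work.** Response-dependent subsampling was developed for logistic regression in [3, 4] and through influence functions in [5]. A second-order theory appears in [6]. These results are asymptotic and assume regularity. Convergence rates for loss-based sampling under smoothness or margin conditions are given in [7], and stochastic methods with relative error under growth and variance conditions in [8].

Coresets that preserve the logistic loss at every parameter can require nearly $n$ points [9]. The positive results in [9, 10] therefore depend on a complexity measure of the data, which is unbounded in general.

Several special cases of (1) are known.

- For convex constraints, a suitable solution of $N$ sampled constraints violates an expected fraction $O(d/N)$ of the others [11, 12].
- For LS, leave-one-out arguments with leverage scores give results for arbitrary designs [13, 14].
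- Bounded or Lipschitz convex losses are treated in [15, 16].
- For classes of finite pseudo-dimension, such as linear models, trimmed guarantees with extra logarithms can be derived from relative VC inequalities [17]. See also the robust coresets of [18]. General convex losses have infinite pseudo-dimension already for $d=2$.

We use the exchangeability argument of [11–14]. Our estimator is related to inscribed ellipsoids [19], functional John ellipsoids [20] and Gaussian variational inference [21]. Our one-pass method adapts the volume potential of [19] and uses the truncated linear models of [22]. To our knowledge, the diameter smoothing and its stability theorem are new, as are the resulting bounds for general convex losses.

## 3 Gradient-based Sampling on Ellipsoids

**The smoothed loss.** Let $\mathcal E$ be the convex set of pairs $E=(m,A)$ with $A$ symmetric positive definite and $m+A\mathbb B\subset K$. For a convex function $l$ and any symmetric $A$, define
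$$\bar l(m,A)=\max_{\|v\|\le1}\mathbb E\,l(m+\xi Av). \tag{2}$$
This function is finite and jointly convex in $(m,A)$. It depends only on the set $m+A\mathbb B$, so it is compatible with affine changes of coordinates.

**The estimator.** Let $0<\varepsilon\le\varepsilon_0:=1/11200$ and $\kappa=d/\varepsilon$. For weights $w_i\ge0$, put
$$S_w(E)=\eta+\sum_i w_i\bar l_i(E),\qquad \hat E_w\in\arg\min_{E\in\mathcal E}\frac{S_w(E)}{(\det A)^{1/\kappa}}. \tag{3}$$
A minimizer exists, because $\mathcal E$ is bounded and the ratio diverges as $\det A\to0$. The estimate is the center $\hat m_w$. Since $(\det A)^{1/\kappa}$ is concave, the ratio has convex sublevel sets.

**The gradient scores.** Write $S$ for $S_w$ when all weights equal one. Choose coordinates in which a corresponding minimizer is $E_0=(0,I)$, and let $s=\kappa/S(E_0)$. Then $E_0$ minimizes the convex function $S(E)-S(E_0)(\det A)^{1/\kappa}$ over $\mathcal E$. Hence there are subgradients $(g_i,G_i)$ of $\bar l_i$ at $E_0$ such that
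$$s\sum_i\big(\langle g_i,m\rangle+\langle G_i,A-I\rangle\big)\ge\operatorname{tr}(A-I)\qquad\text{for all }(m,A)\in\mathcal E. \tag{4}$$
Define
$$\nabla_i=s\big(\bar l_i(E_0),\,g_i,\,G_i\big),\qquad \gamma_i=\|\nabla_i\|.$$
Gradient-based sampling keeps point $i$ independently with a probability $p_i$ proportional to $\gamma_i$, capped at one. It then solves (3) with weight $1/p_i$ on kept points and weight zero elsewhere.

**Learning the pilot.** The scores $\gamma_i$ depend on the full-data solution. Algorithm 1 needs no such knowledge: it samples by the loss at a pilot and refits the pilot after every kept point. It takes a bound $U\ge\sum_i\max_K l_i$. Put
$$\Lambda=\log(2+U/\eta),\qquad D=d\Lambda,\qquad c=1/2800.$$

> **Algorithm 1** (one-pass adaptive Poisson sampling).
>
> **Pilot estimate.**
>
> (1) Start with $\varphi=0$ and $\tau=\tau_0:=c\eta N/(nD)$. At all times, the pilot $m$ is the center of a minimizer of $\varphi(E)-\log\det A$ over $\mathcal E$.
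>
> **Sampling.** Repeat steps (2)–(4) $N$ times.
>
> (2) Read $l_i$ and compute $z=\min\{l_i(m)/\tau,1\}$. Keep the point with probability $\min\{z/\varepsilon,1\}$.
>
> (3) If it is kept, take $g\in\partial l_i(m)$ and $\lambda=c\max\{z,\varepsilon\}$. Add $\bar h$ to $\varphi$, where
> $$h(\beta)=\lambda\big(1+\langle g,\beta-m\rangle/l_i(m)\big)_+ .$$
>
> (4) If the values $\lambda$ in the current phase sum to at least $3D/\varepsilon$, start a new phase: double $\tau$ and reset $\varphi=0$.
>
> **Estimation.**
>
> (5) Return the pilot used for the $T$th read, where $T$ is uniform on $\{1,\dots,N\}$ and chosen in advance.

*Remarks on Algorithm 1.* (a) A kept point is stored as $d+1$ numbers. (b) The terms of $\varphi$ are explicit. For $h=(a+\langle g,\cdot\rangle)_+$, put $t=a+\langle g,m\rangle$ and $\sigma=\|Ag\|$. Then $\bar h(m,A)$ equals $t_+$ if $|t|\ge\sigma$, and $(t+\sigma)^2/(4\sigma)$ otherwise. Each refit is thus a convex program in $O(d^2)$ variables.

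## 4 Error Bound Analysis of Sampling Algorithms

The first theorem is deterministic. It plays the role of the error bound in [2], with no condition on eigenvalues or moments. Let $C_0=4200$.

**Theorem 1.** *Let $\varepsilon\le\varepsilon_0$.*

*(i) We have $S(E_0)\le(F^*+\eta)/(1-\varepsilon)$ and $\sum_i\gamma_i\le4d/\varepsilon$.*

*(ii) For weights $w_i\ge0$, let $\rho=\|\sum_i(w_i-1)\nabla_i\|$. If $\rho<1/(2C_0)$, then every minimizer in (3) satisfies*
$$\|\hat E_w-E_0\|\le C_0\rho,\qquad F(\hat m_w)\le(1+3\varepsilon)F^*+3\eta.$$

The case $\rho=0$, applied to the losses $w_il_i$, shows that the minimizer in (3) is always unique.

**Corollary 1.** *Let $\delta\in(0,1)$ and $r>64C_0^2d^2/(\varepsilon^2\delta)$. Poisson sampling with any probabilities $p_i\ge\min\{1,r\gamma_i/(4\kappa)\}$ gives $F(\hat m_w)\le(1+3\varepsilon)F^*+3\eta$ with probability at least $1-\delta$. The smallest such probabilities sum to at most $r$.*

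No points are discarded in Corollary 1, and $r$ does not depend on $n$ or on the data. It is an existence statement, since the design uses the full-data ellipsoid. The next two theorems use only reads.

**Theorem 2.** *(i) Let $\varepsilon\le\varepsilon_0$, and let $m_{-i}$ be the estimate (3) computed with unit weights on all points except $i$. After the largest $2\lceil8C_0d/\varepsilon\rceil$ of the leave-one-out losses $l_i(m_{-i})$ are removed, the rest sum to at most $(F^*+\eta)/(1-\varepsilon)$.*

*(ii) For every $\varepsilon\in(0,1]$ and $N\ge1$, estimator (3) applied to $N$ reads, with parameters $\min\{\varepsilon/2,\varepsilon_0\}$ and $\eta(N+1)/(2n)$, gives an $(\varepsilon,k)$-fit with*
$$k\le C\,\frac{nd}{\varepsilon N}.$$

**Theorem 3.** *Let $\varepsilon\in(0,1]$ and $N\le n$. Algorithm 1, run with parameters $\varepsilon/8$ and $\eta/3$, gives an $(\varepsilon,k)$-fit with*
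$$k\le C\,\frac{nd\Lambda^2}{\varepsilon N}.$$
*It evaluates one loss per read and stores at most $Cd\Lambda/\varepsilon^2$ points at any time. Its expected number of subgradient evaluations and refits is at most $Cd\Lambda^2/\varepsilon^2$.*

**Theorem 4.** *Let $\varepsilon\le1/128$ and $d/\varepsilon^2\le N\le n$. Suppose a procedure uses $N$ reads and gives an $(\varepsilon,k)$-fit on every data set with $K=[-1,1]^d$. Then, regardless of its memory and running time,*
$$k\ge\frac{nd}{2048\,\varepsilon N}.$$

**Corollary 2.** *For $2^{14}d\le N\le n$ and $0\le\varepsilon\le1/128$, the smallest worst-case fraction $k/n$ attainable from $N$ reads is, up to absolute constants,*
$$\min\big\{d/(\varepsilon N),\ \sqrt{d/N}\big\}.$$

*Remarks.* (a) In Theorem 2(ii), $n$ only normalizes the sums. The result concerns independent samples from a distribution of convex losses, with no restriction on their tails or Lipschitz constants.

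(b) Theorems 3 and 4 quantify the benefit of adaptive, response-dependent sampling. A uniform subsample of size $r\asymp d\Lambda/\varepsilon^2$ must discard order $\varepsilon n/\Lambda$ points in the worst case. With the same storage and $N=n$, Algorithm 1 discards $O(d\Lambda^2/\varepsilon)$.

## 5 Examples

The examples are analytical. We have not optimized the constants and report no experiments.

**Least-squares.** For $l_i=(y_i-x_i^T\beta)^2$ we have $\bar l_i(m,A)=l_i(m)+\|Ax_i\|^2/3$. Suppose $X$ has full column rank and the constraint $K$ is inactive. The center is then the LS solution, and $A^2\propto(X^TX)^{-1}$. The number $s\operatorname{tr}G_i$ is exactly the leverage score of row $i$. The norm $\|g_i\|$ is proportional to the absolute residual times $\|(X^TX)^{-1/2}x_i\|$, which is the score of [2] after whitening.

**Logistic and hinge losses.** On a ball of radius $R$ about the origin, take $U=\sum_i(1+R\|x_i\|)$. With $N=n$, Algorithm 1 uses $O(nd)$ operations outside its refits. Neither a margin nor the complexity measure of [9] appears in the bounds.

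**Bounded losses and constraints.** If $0\le l_i\le1$ on $K$, Theorem 2 gives, with nothing discarded,
$$\mathbb E F(\tilde\beta)/n\le(1+\varepsilon)F^*/n+Cd/(\varepsilon N)+\eta/n.$$
If the $l_i$ are distances to convex sets with a common point in $K$, it recovers the $O(d/N)$ bound of [11, 12] up to the tolerance $\eta$. It also covers any mixture of costs and constraint penalties, uniformly in the size of the penalties.

## 6 Conclusion

Gradient-based sampling extends to all nonnegative convex losses once the parameter is lifted to an ellipsoid. The lifting determines, up to constants, how many points an estimate from $N$ uniform draws must discard. Adaptive Poisson sampling nearly reaches this limit with small memory. We leave open whether Theorem 2 has a high-probability form with the same rate, whether $\Lambda$ can be removed from Theorem 3, and whether $d^2$ can be reduced in Corollary 1.

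## Supplementary: Technical Results

### S.1 Lemmas for proving Theorem 1

**Lemma 1.** *Let $l$ be convex.*

*(a) If $l\ge0$ on $m+A\mathbb B$, $\|v\|=1$ and $0\le t\le1$, then $(1-t)\,l(m+tAv)\le\bar l(m,A)$.*

*(b) If $l\ge0$ and $(g,G)$ is a subgradient of $\bar l$ at $E_0=(0,I)$, then $G\succeq0$ and $\|g\|\le2\bar l(E_0)+2\operatorname{tr}G$.*

*Proof.* (a) The case $t=1$ is trivial. Otherwise the event $\xi\ge2t-1$ has probability $1-t$, and on it $\xi$ has conditional mean $t$. Apply Jensen's inequality on this event and nonnegativity off it.

(b) For a unit vector $v$ we have $(I-vv^T)\mathbb B\subset\mathbb B$. Thus $\bar l(0,I-vv^T)\le\bar l(E_0)$, which gives $v^TGv\ge0$. The subgradient inequality at $(v/2,0)$ and part (a) give
$$\bar l(E_0)+\langle g,v\rangle/2-\operatorname{tr}G\le l(v/2)\le2\bar l(E_0).$$
Maximize over $v$. ∎

The next lemma supplies the curvature. Between two ellipsoids with different centers, one can stretch along the line of centers at no extra cost in any convex loss.

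**Lemma 2.** *Let $E=(m,I+\Delta)$ with $\|E-E_0\|\le1/2$. Define*
$$E'=(m/2,A'),\qquad A'=\big(I+\Delta-\Delta^2/4+mm^T/32\big)^{1/2}.$$
*Then every convex $l:\mathbb R^d\to\mathbb R$ satisfies*
$$\bar l(E')\le\tfrac12\big(\bar l(E_0)+\bar l(E)\big).$$
*If $E_0,E\in\mathcal E$, then $E'\in\mathcal E$.*

*Proof.* Put $\mu=m/2$, $H=\Delta/2$ and $M=I+H$. Then $A'^2=M^2-2H^2+\mu\mu^T/8$, and this matrix is positive definite. Let $Q=\frac12(\bar l(E_0)+\bar l(E))$.

Call a bounded measurable map $\psi:[-1,1]\to\mathbb R^d$ *admissible* if $\mathbb E\,l(\mu+\psi(x))\le Q$ for uniform $x$. Admissible maps form a convex set. We exhibit two families, for $\|v\|\le1$.

*First family.* Fix $|b|\le1$. Given a uniform $x$, draw a sign $\zeta$ with $\Pr(\zeta=\pm1\mid x)=(1\pm bx)/2$. Then $\zeta$ is a fair sign, and given $\zeta$ the density of $x$ is $(1+\zeta bx)/2$. By the probability integral transform,
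$$u=x+\zeta b(x^2-1)/2$$
is uniform on $[-1,1]$ and independent of $\zeta$.

The point $\mu+\zeta\mu+u(M+\zeta H)v$ equals $uv$ when $\zeta=-1$, and $m+u(I+\Delta)v$ when $\zeta=1$. Its expected loss is therefore at most $Q$. With $q(x)=x(1-x^2)$ and $P(x)=(3x^2-1)/2$,
$$\mathbb E[\zeta\mid x]=bx,\qquad\mathbb E[u\mid x]=x-b^2q(x)/2,\qquad\mathbb E[u\zeta\mid x]=bP(x).$$
By the conditional Jensen inequality, the map
$$x\mapsto x(Mv+b\mu)-\tfrac12b^2q(x)Mv+bP(x)Hv \tag{A.1}$$
is admissible.

*Second family.* Let $f$ have mean zero and $|f|\le1$. By convexity of $l$ and of $\bar l$,
$$\mathbb E\,l\big(\mu+f(x)Mv/2\big)\le\tfrac12\sum_\pm l(\mu\pm Mv/2)\le\mathbb E\,l(\mu+\xi Mv)\le\bar l(\mu,M)\le Q.$$
So $x\mapsto f(x)Mv/2$ is admissible. The functions $q$ and $\pm P$ are allowed choices of $f$.

*Cancelling the nonlinear terms.* Let $\|v\|=1$ and $\omega=\|M^{-1}Hv\|$. Average the three maps
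$$\text{(A.1)},\qquad q(x)Mv/2,\qquad-\operatorname{sign}(b)P(x)Hv/(2\omega)$$
with weights proportional to $1$, $b^2$ and $2|b|\omega$. The third belongs to the second family with vector $M^{-1}Hv/\omega$, and is omitted if $\omega=0$. The result is linear in $x$. Hence the closed convex set $W=\{y:\mathbb E\,l(\mu+\xi y)\le Q\}$ contains
$$\frac{Mv+b\mu}{1+b^2+2|b|\omega}.$$

*Comparing support functions.* Let $t=\langle\mu,M^{-1}v\rangle$, so that $|t|\le1$, and choose $b=t/4$. Since $2|b|\omega\le b^2+\omega^2$, the support function of $W$ at $M^{-1}v$ is at least
$$a=\frac{1+t^2/4}{1+t^2/8+\omega^2}.$$
We have $\log(1+t^2/4)\ge7t^2/32$, and so $\log a\ge3t^2/32-\omega^2$. As $M$ and $H$ commute,
$$a^2\ge1+2\log a\ge1+t^2/8-2\omega^2=\|A'M^{-1}v\|^2.$$
The vectors $M^{-1}v$ cover all directions. Thus $A'\mathbb B\subset W$, which says that $\bar l(E')\le Q$.

For the last assertion take $l=\operatorname{dist}(\cdot,K)$. Its smoothed value vanishes exactly on ellipsoids contained in $K$. ∎

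**Lemma 3.** *Let $\varphi$ be a constant plus a nonnegative combination of functions of the form (2). Suppose that $E_0=(0,I)\in\mathcal E$, that $\rho\ge0$, and that*
$$\varphi(E)-\varphi(E_0)\ge\operatorname{tr}(A-I)-\rho\|E-E_0\|\qquad\text{for all }E\in\mathcal E. \tag{A.2}$$
*Then every $E\in\mathcal E$ with $R=\|E-E_0\|\le1/2$ satisfies*
$$\varphi(E)-\varphi(E_0)-\log\det A\ge R^2/700-2\rho R.$$

*Proof.* Write $A=I+\Delta$, take $E'$ from Lemma 2, and put $Y=A'^2-I$. Then $\|Y\|\le\frac98\|\Delta\|+\|m\|^2/32$. For $y\ge-1$,
$$\sqrt{1+y}\ge1+y/2-y^2/2,\qquad|\sqrt{1+y}-1|\le|y|.$$
Applying these to the eigenvalues of $Y$ gives
$$2\operatorname{tr}(A'-I)\ge\operatorname{tr}Y-\|Y\|^2\ge\operatorname{tr}\Delta+\|m\|^2/35-3\|\Delta\|^2,\qquad\|E'-E_0\|\le2R.$$
By Lemma 2 and (A.2) at $E'$,
$$\varphi(E)-\varphi(E_0)\ge2\big(\varphi(E')-\varphi(E_0)\big)\ge\operatorname{tr}\Delta+\|m\|^2/35-3\|\Delta\|^2-4\rho R.$$
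Average this with (A.2) at $E$, using weights $1/20$ and $19/20$:
$$\varphi(E)-\varphi(E_0)\ge\operatorname{tr}\Delta+\|m\|^2/700-\tfrac3{20}\|\Delta\|^2-2\rho R.$$
Finally, $y-\log(1+y)\ge y^2/3$ for $|y|\le1/2$. Hence $\operatorname{tr}\Delta-\log\det A\ge\|\Delta\|^2/3$, and the claim follows. ∎

### S.2 Proof of Theorem 1

(i) Inequality (4) extends to the closure of $\mathcal E$, which contains $(\beta,0)$ for every $\beta\in K$. At $(\beta^*,0)$, together with the subgradient inequalities, it gives
$$s\big(\eta+F^*-S(E_0)\big)\ge-d.$$
Since $d/s=\varepsilon S(E_0)$, this is the first claim.

At $(0,0)$ it gives $s\sum_i\operatorname{tr}G_i\le d$. By Lemma 1(b), $\|G_i\|\le\operatorname{tr}G_i$ and $\gamma_i\le3s(\bar l_i(E_0)+\operatorname{tr}G_i)$. Therefore $\sum_i\gamma_i\le3(\kappa+d)\le4\kappa$.

(ii) Let $\varphi=sS_w$. By (4), the subgradient inequalities and the definition of $\rho$, condition (A.2) holds. Also $|\varphi(E_0)-\kappa|\le\rho$.

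Consider $E\in\mathcal E$ whose ratio in (3) is at most that of $E_0$, and suppose $R=\|E-E_0\|\le1/2$. Put $\ell=\log\det A$, so that $|\ell|\le2\sqrt d\,R\le\kappa R$. Then
$$\varphi(E)-\varphi(E_0)\le\varphi(E_0)(e^{\ell/\kappa}-1)\le\ell+\frac{\rho|\ell|}\kappa+\frac{2\ell^2}\kappa\le\ell+\rho R+8\varepsilon R^2.$$
Lemma 3 and $8\varepsilon\le1/1400$ give $R^2/1400\le3\rho R$, that is, $R\le C_0\rho<1/2$.

The sublevel set under consideration is convex and contains both $E_0$ and $\hat E_w$. We have shown that it has no point at distance exactly $1/2$ from $E_0$. Hence all of it lies within distance $C_0\rho$.

In particular $\|\hat m_w\|\le1/2$. Apply Lemma 1(a) to $F-F^*$, which is nonnegative on $K$, and use $\bar F\le\sum_i\bar l_i$:
$$F(\hat m_w)-F^*\le2\big(S(E_0)-F^*\big)\le3(\varepsilon F^*+\eta).\qquad∎$$

### S.3 Proof of Corollary 1

The weights of the points with $\gamma_i>0$ are independent and have mean one. Hence
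$$\mathbb E\rho^2=\sum_{\gamma_i>0}\gamma_i^2(1/p_i-1)\le\frac{4\kappa}r\sum_i\gamma_i\le\frac{16\kappa^2}r.$$
By Markov's inequality, $\rho<1/(2C_0)$ with probability at least $1-\delta$. Apply Theorem 1(ii). The bound on the sum of the probabilities follows from Theorem 1(i). ∎

### S.4 Proof of Theorem 2

(i) Let $k_0=\lceil8C_0\kappa\rceil$ and assume $n>2k_0$, since otherwise nothing remains. Write $a_i=\bar l_i(E_0)$.

Let $B_1=\{i:\gamma_i\ge1/(2C_0)\}$. By Theorem 1(i), $|B_1|\le k_0$. Deleting point $i$ is a reweighting with $\rho=\gamma_i$. For $i\notin B_1$, Theorem 1(ii) and Lemma 1(a) therefore give
$$l_i(m_{-i})\le\frac{a_i}{1-C_0\gamma_i}\le a_i(1+2C_0\gamma_i).$$
Let $B_2$ index the $k_0$ largest $a_i$, and let $a$ be the smallest of these values. Then
$$\sum_{i\notin B_1\cup B_2}l_i(m_{-i})\le\sum_{i\notin B_2}a_i+2C_0a\sum_i\gamma_i\le\sum_{i\notin B_2}a_i+k_0a\le\sum_ia_i\le S(E_0).$$
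Removing the $2k_0$ largest leave-one-out losses leaves a sum no greater than this. Theorem 1(i) completes the proof.

(ii) Let $\varepsilon'$ and $\eta'$ be the parameters in the statement, and define $k_0$ using $\varepsilon'$. If $N+1\le2k_0$, discard everything.

Otherwise, for each $j$, append $l_j$ to the $N$ reads and form the $N+1$ leave-one-out losses. Put $j\in\mathcal O$ if the appended point is among the $2k_0$ largest, breaking ties at random. Its leave-one-out loss is $l_j(\tilde\beta)$.

For uniform $j$, the $N+1$ functions are independent and identically distributed. The expected minimum of their sum is at most $(N+1)F^*/n$. Exchangeability and part (i) give
$$\frac{\mathbb E|\mathcal O|}n=\frac{2k_0}{N+1},\qquad\frac1n\mathbb E\sum_{j\notin\mathcal O}l_j(\tilde\beta)\le\frac{F^*/n+\eta'/(N+1)}{1-\varepsilon'}.$$
This is (1) with the stated $k$. ∎

### S.5 Proof of Theorem 3

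**Lemma 4.** *Let $L(E)=\varphi(E)-\log\det A$, where $\varphi$ is a nonnegative combination of functions of the form (2). Let $h\ge0$ be convex, with value $\lambda$ at the center of a minimizer of $L$ over $\mathcal E$. Then*
$$\min_{\mathcal E}(L+\bar h)-\min_{\mathcal E}L\ge\lambda-700\lambda^2.$$

*Proof.* Normalize the minimizer to $E_0$. Its first-order condition gives (A.2) with $\rho=0$. Let $E=(m,A)\in\mathcal E$ and $R=\|E-E_0\|$.

If $R\le1/2$, then $\|A^{-1}m\|\le2R$, so Lemma 1(a) gives $\bar h(E)\ge(1-2R)\lambda$. By Lemma 3,
$$L(E)+\bar h(E)-L(E_0)\ge R^2/700+(1-2R)\lambda\ge\lambda-700\lambda^2.$$
If $R>1/2$, then Lemma 3 and convexity of $L$ give $L(E)-L(E_0)\ge1/2800$. This is the maximum of $\lambda-700\lambda^2$ over all $\lambda$. ∎

We analyze Algorithm 1 with parameters $\varepsilon\le1/8$ and $\eta$, and substitute the parameters of the theorem at the end.

*One phase.* Let $E_K$ be the ellipsoid of largest volume in $K$. Put $t=e^{-\Lambda}$ and $E^\circ=(1-t)(\beta^*,0)+tE_K\in\mathcal E$. Its log-volume is smaller than that of $E_K$ by $D$. By convexity,
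$$\sum_i\bar l_i(E^\circ)\le F^*+tU\le F^*+\eta.$$
For a kept point,
$$\lambda-700\lambda^2=\lambda\big(1-\max\{z,\varepsilon\}/4\big)\ge(1-\varepsilon)\lambda(1-z/4), \tag{A.3}$$
and $0\le h\le\lambda l_i/l_i(m)$. Summing Lemma 4 over one phase, complete or not, and evaluating the final objective at $E^\circ$ gives
$$(1-\varepsilon)\sum_{\rm kept}\lambda(1-z/4)\le D+\sum_{\rm kept}\lambda\,\frac{\bar l_i(E^\circ)}{l_i(m)}. \tag{A.4}$$
In each term, $m$ is the pilot at the time of that read.

*All phases.* Let $J$ be the number of completed phases and $\tau_j=2^j\tau_0$. Define
$$V=\sum_{\rm kept}\frac\tau c\,\lambda(1-z/4),$$
where the sum now runs over the whole execution. A completed phase $j$ contributes at least $9D\tau_j/(4c\varepsilon)$ to $V$. Hence
$$\sum_{j=0}^J\tau_j=\tau_0+2\sum_{j<J}\tau_j\le\tau_0+\frac{c\varepsilon}DV. \tag{A.5}$$
Multiply (A.4) by $\tau_j/c$, sum over the phases, and use (A.5):
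$$(1-2\varepsilon)V\le\frac{\eta N}n+\sum_{\rm kept}\frac{\tau\lambda}c\,\frac{\bar l_i(E^\circ)}{l_i(m)}.$$
The keeping probability times $\lambda$ equals $cz$, and $\tau z\le l_i(m)$. So each read adds at most $(F^*+\eta)/n$ to the last sum in conditional expectation. Therefore
$$\frac nN\,\mathbb EV\le\frac{F^*+2\eta}{1-2\varepsilon}. \tag{A.6}$$
By (A.5), $2^J\le1+\varepsilon nV/(\eta N)$. By (A.6) and $F^*\le U$, the right side has expectation at most $2+U/\eta$. Jensen's inequality gives $\mathbb EJ\le\Lambda/\log2$.

Every $\lambda$ lies in $[c\varepsilon,c]$. A phase thus keeps at most $1+3D/(c\varepsilon^2)$ points, and its values $\lambda$ sum to at most $3D/\varepsilon+c$. This proves the claims about storage and refits.

*The output.* Let $\tilde\beta$ and $\tau$ be the pilot and threshold at read $T$. Put $z_i=\min\{l_i(\tilde\beta)/\tau,1\}$ and $Z=\sum_iz_i$. Taking conditional expectations read by read gives
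$$\mathbb E\sum_i\tau z_i(1-z_i/4)=\frac nN\mathbb EV,\qquad\mathbb EZ=\frac n{cN}\,\mathbb E\sum_{\rm kept}\lambda\le C\frac{nd\Lambda^2}{\varepsilon N}. \tag{A.7}$$
Let $\mathcal O$ index the $\lceil Z\rceil$ largest $z_i$. Every remaining $z_i$ is less than one, since otherwise $Z\ge\lceil Z\rceil+1$. So $l_i(\tilde\beta)=\tau z_i$ for $i\notin\mathcal O$. If $Z>0$, then
$$\frac14\sum_{i\notin\mathcal O}z_i^2\le\frac Z4\min_{i\in\mathcal O}z_i\le\frac14\sum_{i\in\mathcal O}z_i\le\sum_{i\in\mathcal O}z_i(1-z_i/4).$$
It follows that
$$\sum_{i\notin\mathcal O}l_i(\tilde\beta)\le\sum_i\tau z_i(1-z_i/4),$$
and this also holds when $Z=0$. Combine this with (A.6), (A.7) and $|\mathcal O|\le Z+1$, and replace $(\varepsilon,\eta)$ by $(\varepsilon/8,\eta/3)$. ∎

*Inexact refits.* It suffices to minimize $L$ to additive accuracy $10^{-5}\varepsilon^2$. By Lemma 3 and convexity, the computed center is then within $\varepsilon/10$ of the exact one in normalized coordinates. The bound of Lemma 4 decreases by at most $\varepsilon\lambda/5$, while (A.3) has slack at least $\varepsilon\lambda/2$.

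### S.6 Proofs of Theorem 4 and Corollary 2

By scaling the losses we may assume $\eta\le1/4$. Set
$$q=\lfloor1/(8\varepsilon)\rfloor,\qquad v=\lfloor nq/(16N)\rfloor,\qquad u=qv.$$
The hypotheses give $q\ge16$, $v\ge\max\{1,n/(512\varepsilon N)\}$ and $2ud\le n$.

Draw $\sigma$ uniformly from $\{-1,1\}^d$. For each coordinate $j$, take $u+\sigma_jv$ copies of $|\beta_j-1|$ and $u-\sigma_jv$ copies of $|\beta_j+1|$. Let the remaining losses be zero. On $K$,
$$F(\beta)=2ud-2v\langle\sigma,\beta\rangle,\qquad F^*=2d(u-v).$$

If two sign vectors differ only in coordinate $j$, the Kullback–Leibler divergence between the laws of the $N$ reads is
$$\frac{2vN}n\log\frac{u+v}{u-v}\le\frac{8Nv}{nq}\le\frac12.$$
By Pinsker's inequality their total variation distance is at most $1/2$. Since $|\tilde\beta_j|\le1$, we obtain $\mathbb E\,\sigma_j\tilde\beta_j\le1/2$, and therefore $\mathbb EF(\tilde\beta)\ge F^*+vd$.

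Each discarded point removes a loss of at most $2$. Averaging (1) over $\sigma$ gives
$$2k\ge vd-\varepsilon F^*-\eta\ge vd/2.$$
This proves Theorem 4.

For Corollary 2, let $\varepsilon_1=\sqrt{d/N}\le1/128$. If $\varepsilon\ge\varepsilon_1$, apply Theorems 2 and 4. If $\varepsilon<\varepsilon_1$, the lower bound is Theorem 4 at $\varepsilon_1$. For the upper bound, take the fit of Theorem 2 at $\varepsilon_1$ and also discard each point independently with probability $\varepsilon_1$. The discarded fraction remains $O(\varepsilon_1)$, and the expected loss is at most $(1-\varepsilon_1)\big((1+\varepsilon_1)F^*+\eta\big)\le F^*+\eta$. ∎
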